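# The Minimum Number of FIFO Queues for Traffic Regulation after Packet Replication and Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-sensitive networks replicate packets over redundant paths and eliminate the duplicates where the paths merge. The merged traffic is bursty and often has to be reshaped. A regulator with one FIFO queue can then have unbounded delay, and the known ways to restore the traffic contracts use one queue per flow or re-sequence the whole aggregate. We determine how many FIFO queues are needed. We assume lossy FIFO paths with bounded delays, ideal clocks, and leaky-bucket shaping at the source rates. For any finite set of flow profiles (paths, burst tolerances and finite deadlines), we give a min-max formula for the least number of queues that serves every set of flows with these profiles. The lower bound holds for every algorithm, even one that knows the future. A causal regulator attains it; this regulator reads one time stamp per packet and may permute packets within a burst. For one profile and $N$ paths with a common delay interval, we solve the formula and obtain the exact trade-off between queues, extra burst and extra delay. In particular, if the path delays can vary, restoring the source contracts with no delay penalty takes exactly $N$ queues. When no data unit is lost on all its paths, $N$ queues achieve this in order and without time stamps. Finally, when the path delays are well separated and the flows are numerous, raising the shaping rate does not reduce the number of queues needed to restore the source bursts.

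## 1 Introduction

IEEE time-sensitive networking (TSN) and IETF deterministic networking (DetNet) protect flows against losses by sending copies of each packet over several paths. A packet-elimination function (PEF) forwards the first copy and discards the others. These networks also use traffic regulators to remove the burstiness that flows acquire on their way. The interleaved regulator (IR), standardized as TSN asynchronous traffic shaping, reshapes any number of flows with one FIFO queue. Placed after a FIFO system, it does not increase the worst-case delay [2], [3]. This property is called *shaping for free*.

Thomas, Mifdaoui and Le Boudec [1] showed that the two mechanisms conflict. An IR placed after the PEFs can have unbounded delay. Per-flow regulators (PFRs) remain stable, but they need one queue per flow and can double the delay. Shaping for free returns if the whole aggregate is first re-sequenced, but the ordering function of [1] uses non-FIFO storage and knows the original order across flows.

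These results concern three particular devices. They leave open what any device can achieve with a given number of FIFO queues. The difficulty is that a regulator with several queues has much freedom. It can choose a queue for each packet, split a flow across queues, and hold a packet longer than its contract requires in order to avoid a later conflict. A lower bound has to cover all such strategies.

We answer the question for leaky-bucket shaping at the source rates, with FIFO paths and ideal clocks. Specifically:

- We give the exact number of queues needed to serve all sets of flows with given profiles and finite deadlines (Theorem 1). Profiles can differ in their paths, bursts and deadlines. The optimal regulator uses time stamps and may permute packets within a burst.

- We solve the formula in the main cases (Theorem 2). Suppose that the flows have rate $r$, source burst $b$, shaping burst $\sigma\ge b$ and maximum packet length $L$. Suppose that they share $N$ paths with the same delay interval, of length $J$, and that the regulator may add $\pi$ to the worst-case delay. The number of queues is then
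$$
\min\left\{N,\ 1+\left\lceil\frac{|rJ-(\sigma-b)|^+}{(\sigma-b)+\min(r\pi,\ b-L)}\right\rceil\right\},\tag{1}
$$
where $|x|^+=\max(0,x)$, $0/0=0$, and $x/0=\infty$ for $x>0$.

- We give a regulator with one queue per path that needs no time stamps and no order across flows. It delivers every flow in order, and it shapes for free when no data unit is lost. For a fixed asynchronous set of flows with one-packet bursts and variable path delays, the number of queues that an order-preserving regulator needs for bounded delay is the size of a maximum matching between flows and paths (Theorem 3).

- For well-separated path delays, we prove a lower bound that holds at any shaping rate once the flows are numerous enough (Theorem 4).

Section 2 illustrates the problem, Section 3 reviews related work, and Section 4 gives the model. Section 5 presents the general result and Section 6 its consequences. Section 7 gives numerical values. The proofs are in the Appendix.

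## 2 Illustration of the Issue Posed by Shared Queues

We use the toy example of [1]. Flows are replicated over a short path, with delays in $[0,1]$ time units (t.u.), and a long path, with delays in $[6,7]$. Each flow has a burst of one packet and a rate of one packet per t.u. The following argument is informal.

Suppose that two flows $f$ and $g$ send at full rate. The regulator cannot release a flow faster than its source emits it, so the delay of a flow, measured from its source, cannot decrease. Let the current delays be $\delta_f\ge\delta_g$.

Now let a packet of $f$ arrive over the short path with delay 1, just before a packet of $g$ that took the long path with delay 6. The first packet must wait $\delta_f-1$. If the second is in the same queue, the delay of $g$ rises to about $\delta_f+5$ and stays there. The flows can then exchange roles, and the delays grow without bound.

The conflict is between packets that took different paths. This suggests that two queues could serve any number of flows here. It also suggests that every stable regulator eventually gives each flow a fixed delay offset. We prove precise versions of both statements.

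## 3 Related Work

Specht and Samii [2] introduced the IR, and Le Boudec [3] proved shaping for free for general contracts. The closest work to ours is [1]. Its Theorems 3, 4 and 5 treat, after a PEF, the PFR, the IR, and the IR preceded by aggregate re-sequencing. Its instability proof builds on a trajectory for nonideal clocks [4].

Thomas and Le Boudec [5] studied the instability of the IR after non-FIFO systems and showed that no service curve explains shaping for free. Jiang [6] bounded the delay of a length-rate-quotient IR when the ratios of input rates to shaping rates sum to at most one. Lübeck et al. [7] evaluated workarounds by simulation, including larger shaping bursts and rates. These works analyze a fixed algorithm. A recent tutorial [8] cites queuing requirements as an obstacle to implementing asynchronous traffic shaping. We know of no earlier exact count of the queues needed after packet elimination.

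Re-sequencing buffers are analyzed in [9] and specified in RFC 9550 [10], from which we take the idea of a path-dependent timeout. Releasing packets according to a time carried in the header is the idea of the damper [11]. Comparing a regulator with a damper, as we do for Theorem 3, is the proof method of [3]. Hay and Scalosub [12] studied jitter regulation of several flows with limited buffer space, a different resource from ours.

When the output order is prescribed, the number of parallel FIFO queues needed is the length of a longest decreasing subsequence, and first-fit assignment attains it [13]. Karrenbauer et al. [14] study what fewer queues can do. Our upper bound adapts the classical first-fit argument to time windows. A regulator, however, chooses its own output order. The main step in our lower bound is to show that an adversary can confine this choice to windows determined by one number per flow.

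## 4 System Model

### 4.1 Paths and Flows

**Paths.** There are finitely many paths from the replication points to the PEFs. Path $p$ is FIFO, can lose packets, and has delays in $[d_p,D_p]$. As in [1, Thm. 4], every behavior that meets these constraints is possible. We write $d=\min_p d_p$, $D=\max_p D_p$ and $J=D-d$. Clocks are ideal.

**Leaky buckets.** A flow is *$\gamma_{r,b}$-constrained* at an observation point if its packets in any interval $[t,t']$ have total length at most $b+r(t'-t)$. Let $l(m,n)$ be the total length of packets $m,\dots,n$ of the flow. If the packet times $t_n$ are nondecreasing, the constraint is equivalent to
$$
t_n-t_m\ \ge\ |l(m,n)-b|^+/r\qquad\text{for all } m\le n.\tag{2}
$$

**Flows.** Flow $f$ is replicated over a nonempty set $\mathcal P_f$ of paths, and $D_f=\max_{p\in\mathcal P_f}D_p$. Its packet lengths can take any value in $[L_f^{\min},L_f]$, where $L_f^{\min}>0$. It is $\gamma_{r_f,b_f}$-constrained at the replication point and must be $\gamma_{r_f,\sigma_f}$-constrained after the regulator, where $r_f>0$ and $b_f,\sigma_f\ge L_f$. Its deadline $\Delta_f\in[D_f,\infty]$ is measured from the replication point to the output of the regulator.

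**Profiles.** The input and output *tolerances* of $f$ are
$$
\theta_f=\frac{b_f-L_f}{r_f},\qquad \tau_f=\frac{\sigma_f-L_f}{r_f}.
$$
The *profile* of $f$ is $(\mathcal P_f,\theta_f,\tau_f,\Delta_f)$. Flows with the same profile can have different rates and packet lengths. All sets of flows are finite.

**Asynchronous sets.** A set of flows is *asynchronous* if the packet rates $r_f/L_f$ of its fixed-length flows (those with $L_f^{\min}=L_f$) are linearly independent over $\mathbb Q$. Every set of variable-length flows is asynchronous. Only lower bounds use this notion.

**Trajectories.** From now on, a *packet* is the copy of a data unit that the PEF forwards. A data unit is *lost* if no copy reaches the PEF. A trajectory gives each packet $n$ a flow, a length, an emission time $a_n\ge0$, a path $p$ of its flow, and an arrival time $A_n\in[a_n+d_p,\ a_n+D_p]$. The emissions meet the source constraints.

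Ties are resolved by a total *emission order* and a total *arrival order*, which agree on each path. The data units of each flow carry consecutive sequence numbers in emission order, starting from a known value. Every such trajectory can occur, because the paths can drop all the other copies.

### 4.2 Regulators

A *schedule* gives each packet a release time $E_n\ge A_n$. The *delay* of the packet is $E_n-a_n$.

- The schedule is *valid* if every flow $f$ is $\gamma_{r_f,\sigma_f}$-constrained at release and has delays at most $\Delta_f$.
- It *uses $Q$ queues* if the packets can be split into at most $Q$ classes such that, in each class, the release times are nondecreasing in arrival order. A zero-delay bypass counts as a queue.
- It is *order-preserving* if $E_m\le E_n$ whenever $m$ and $n$ belong to the same flow and $m$ precedes $n$ in both orders.

The last condition says only that the regulator creates no new mis-ordering within a flow. PFRs, IRs and correctly configured ordering functions all meet it. The definitions place no limit on the information or computation used to find a schedule.

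## 5 Toolbox for Counting the Queues of a Regulator

### 5.1 The Min-Max Theorem

A real number $\delta_f$ is a *feasible offset* for a flow or profile $f$ if
$$
D_f\le\delta_f\le\Delta_f+\tau_f-\theta_f.
$$
For an emission time $a$ and a number $y\in[0,\theta_f]$, define the *window* $[W^-,W^+]$ by
$$
W^-=a+y+\delta_f-\tau_f,\qquad W^+=a+\min(y+\delta_f,\ \Delta_f).\tag{3}
$$
The number $y$ measures how far the packet was emitted ahead of a smooth schedule. Feasibility implies $W^-\le W^+$ and $a+D_f\le W^+$.

A *pattern* of size $k$ is a list of tuples $(f_i,p_i,a_i,A_i,y_i)$, $1\le i\le k$, with real $a_i$ and $A_i$, such that

- $p_i\in\mathcal P_{f_i}$, $\ A_i-a_i\in[d_{p_i},D_{p_i}]$ and $y_i\in[0,\theta_{f_i}]$;
- $A_1\le\dots\le A_k$;
- $a_i\le a_j$ whenever $i<j$ and $p_i=p_j$.

Given feasible offsets, a pattern is a *chain* if $W_i^->W_{i+1}^+$ for all $i<k$. The windows of a chain are thus in the reverse of the arrival order.

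Let $\mathcal T$ be a finite set of profiles, and let $\delta$ give one feasible offset to each. Let $H(\delta)$ be the supremum of the sizes of the chains with all $f_i\in\mathcal T$, repetitions allowed. Define
$$
K(\mathcal T)=\min_{\delta\text{ feasible}}H(\delta),
$$
with $K(\mathcal T)=\infty$ if there is no feasible $\delta$.

**Theorem 1 (Minimum number of queues).** Let $\mathcal T$ be a finite set of profiles with finite deadlines, and let $Q\ge1$ be an integer.

1/ If $Q\ge K(\mathcal T)$, a causal regulator with $Q$ queues, which reads one time stamp per packet, produces a valid schedule for every set of flows with profiles in $\mathcal T$ and every trajectory.

2/ If $Q<K(\mathcal T)$, there is a number $q_0$ with the following property. Every asynchronous set of flows with profiles in $\mathcal T$ and at least $q_0$ flows of each profile has a trajectory on which no valid order-preserving schedule uses $Q$ queues. If, in addition, $L_f^{\min}/r_f>\Delta_f+\theta_f$ for every flow, then no valid schedule of any kind uses $Q$ queues on this trajectory.

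Every profile is realized by flows that meet the last condition: take variable lengths, a small rate $r$, $b=L+r\theta$ and $\sigma=L+r\tau$. Hence **$K(\mathcal T)$ is exactly the number of queues needed to serve all sets of flows with profiles in $\mathcal T$**, with no restriction on the algorithm. Knowledge of the future does not save a queue.

For a given $Q$, the condition $K(\mathcal T)\le Q$ is a sentence of linear real arithmetic, so it is decidable for rational data. The theorem follows from the next two propositions and a compactness argument (Appendix A.4).

### 5.2 The First-Fit Regulator

The replication point writes in the $n$-th data unit of flow $f$ the *stamp*
$$
v_n=\max_{m\le n}\left\{a_m+|l(m,n)-L_f|^+/r_f\right\}.\tag{4}
$$
This is the time at which a greedy shaper with curve $\gamma_{r_f,L_f}$ would release it [15]. The data unit is not actually delayed.

**Lemma 1.** The stamps of a flow are nondecreasing and satisfy $a_n\le v_n\le a_n+\theta_f$. With the stamps as packet times, the flow is $\gamma_{r_f,L_f}$-constrained.

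The *first-fit regulator* has fixed feasible offsets $\delta$. For each queue $j$ it stores the release time $G_j$ of the last packet placed there, initially $-\infty$. When packet $n$ arrives, the regulator

1. computes the window (3) with $a=a_n$ and $y=v_n-a_n$;
2. places the packet in the first queue $j$ with $G_j\le W_n^+$;
3. sets $E_n=\max(A_n,W_n^-,G_j)$ and then $G_j=E_n$.

The time stamp of a packet is the pair $(a_n,v_n)$, expressed in a clock shared with the regulator.

**Proposition 1 (Upper bound).** For any feasible $\delta$, with finite or infinite deadlines, the first-fit regulator releases every packet within its window. Its schedule is valid and uses at most $H(\delta)$ queues.

The reason is that a packet placed in queue $j$ ends a chain of size $j$ (Appendix A.2).

**Remark.** The regulator can swap two packets of a flow only if their stamps differ by less than $\tau_f$. By Lemma 1, this never happens if $\sigma_f\le\max(L_f,2L_f^{\min})$. For larger bursts, we do not claim that $K(\mathcal T)$ queues suffice when the order within each flow must be preserved.

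### 5.3 Every Stable Regulator Has Offsets

**Proposition 2 (Lower bound).** Every asynchronous set of flows, with finite or infinite deadlines, has a trajectory without lost data units such that:

1/ consecutive packets of each flow $f$ are emitted at least $L_f^{\min}/r_f-\theta_f$ apart;

2/ if a valid order-preserving schedule for this trajectory uses $Q$ queues and has bounded delays, then there are feasible offsets, one per flow, for which no chain of size $Q+1$ has pairwise distinct flows.

The trajectory does not depend on the regulator. It keeps all flows at full rate and reproduces every pattern with distinct flows, with arbitrary accuracy, infinitely often. At full rate, the lag of a flow behind its smooth schedule cannot fall more than $\tau_f$ below an earlier value. If the lag is bounded, its supremum is a feasible offset, and the releases are eventually confined to the windows (3), up to an arbitrarily small error. The proof is in Appendix A.3.

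### 5.4 Operation without Time Stamps

**Proposition 3.** Item 1/ of Theorem 1 holds without time stamps if a constant delay line of duration $J$ precedes the $Q$ queues and every deadline is increased by $J$. The regulator then observes only the arrival time, path, flow, length and sequence number of each packet.

The delay line gives the regulator time to compute emission times that are consistent with its observations (Appendix A.5).

## 6 Analysis of Regulators Placed after Packet Elimination

### 6.1 Trade-off between Queues, Burst and Delay

Consider a single profile that uses all $N$ paths, with $\tau\ge\theta$ and $\Delta=D+\pi$. The value $\pi\in[0,\infty]$ is the permitted delay penalty. Put
$$
\mu=\tau-\theta=\frac{\sigma-b}{r},\qquad s=\min(\pi,\theta),\qquad w=\mu+s.
$$
Let $\nu$ be the largest $k$ for which there are distinct paths $p_1,\dots,p_k$ and numbers $x_i\in[d_{p_i},\ D_{p_i}+s]$ with $x_{i+1}-x_i>w$ for all $i<k$.

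**Theorem 2 (Queues needed after a redundant section).**

1/ The first-fit regulator with offset $D$ serves any number of flows of this profile with $\nu$ queues and delays at most $D+s$.

2/ Assume that $\pi=0$, or $\pi\ge\theta$, or all paths have the same delay interval. For every asynchronous set of $k\le\nu$ flows of this profile, there is a trajectory on which no valid order-preserving schedule with bounded delays uses fewer than $k$ queues. If $\pi$ is finite, then $K=\nu$.

3/ If all paths have the same delay interval, then $\nu=\min\{N,\ 1+\lceil|J-\mu|^+/w\rceil\}$, which is (1).

The proof is in Appendix A.6. Under the assumption of Item 2/, the full cost is already incurred by $\nu$ flows, and further flows add nothing. A delay penalty saves queues only until it reaches $\theta$. With $\sigma=b$, $\pi=0$ and $d_p<D_p$ for all $p$, we get $\nu=N$: *shaping for free takes one queue per path, however large the bursts are*.

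**Application to the Toy Example.** Here $\theta=0$ and $w=\sigma-1$, with $\sigma$ counted in packets. Thus $K=2$ for $1\le\sigma<8$ and $K=1$ for $\sigma\ge8$. The value 8 is the burst that [1, Thm. 1] guarantees at this rate with no regulator at all. One queue cannot improve that guarantee, whereas two queues restore the source contract.

### 6.2 One Queue per Path, without Time Stamps

Assume $\sigma_f\ge b_f$ for all flows. The *per-path regulator* places each packet in the queue of the path that delivered it. It keeps one token bucket per flow, shared by all queues. It releases the head packet $n$ of queue $p$ as soon as three conditions hold:

(a) all smaller sequence numbers of its flow have been seen, or the time $A_n+D-d_p$ has been reached;

(b) no packet of its flow with a smaller sequence number is stored;

(c) the release respects the shaping curve of its flow.

Let $M$ be the size of a maximum matching in the bipartite graph that joins each flow $f$ to the paths in $\mathcal P_f$.

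**Theorem 3 (Per-path regulation and the matching number).** Consider any set of flows with $\sigma_f\ge b_f$ and $\Delta_f=\infty$.

1/ The per-path regulator produces a valid schedule and releases each flow in emission order. Its delays are at most $D$ if no data unit is lost, and at most $D+\max_p(D_p-d_p)$ otherwise.

2/ There is a causal order-preserving regulator, without time stamps, that uses $M$ queues and produces valid schedules with delays at most $2D-d$.

3/ Assume that the set is asynchronous, that $b_f=\sigma_f=L_f$ for all flows, and that $d_p<D_p$ for all paths. Then there is a trajectory on which every valid order-preserving schedule with fewer than $M$ queues has unbounded delays.

Item 1/ holds because a packet only ever waits for packets emitted before it. The regulator never needs to know the emission order across flows. Item 2/ uses König's theorem, and Item 3/ uses Proposition 2 (Appendix A.7).

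Item 3/ also applies without redundancy. If each flow uses one path and each path represents an input port, then $M$ is the number of ports in use. Under the assumptions of Item 3/, the rule of one IR per input port [2] is therefore optimal.

**Application to the Toy Example.** Two queues serve any number of flows, in order, with delays at most 7 t.u., or 8 t.u. if data units can be lost. PFRs have a worst-case delay of 14 t.u. [1]. For aggregate re-sequencing followed by an IR, with a timeout of 6 t.u., the bounds of [1, Thm. 5] are 7 and 13 t.u.

**Remark.** Asynchrony cannot be dropped from Item 3/. Suppose that all flows have fixed-length packets, one-packet bursts, and the same period $P=L_f/r_f\ge J$. At the PEF output, flow $f$ is $\gamma_{r_f,L_f+r_fJ}$-constrained [1, Thm. 1]. Applying Lemma 1 to its arrivals gives times $v_n\in[A_n,A_n+J]$ that are at least $P$ apart.

Release packet $n$ at $E_n=P\lceil v_n/P\rceil$ and choose its queue by the parity of $E_n/P$. The releases of a flow are at least $P$ apart. Since $A_n\le E_n<A_n+2P$, each queue is FIFO. So two queues suffice for any number of paths. This is the framing idea of stop-and-go queuing [16].

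### 6.3 Arbitrary Flow Graphs and Cascaded Queues

With meshed redundancy, the path of a packet may be unknown. Theorem 1 of [1] still provides an arrival curve at the PEF output. We can then take the input of the regulator as the emission point. In our model this is one path of zero delay, $\gamma_{r_f,b_f}$ is the arrival curve at the regulator, and the stamps are computed locally.

**Corollary 1 (Regulation from arrival curves alone).** For a profile with one zero-delay path, $\theta>\tau>0$ and $\theta\le\Delta<\infty$,
$$
K=\left\lceil\frac{\theta}{\tau}\right\rceil=\left\lceil\frac{b-L}{\sigma-L}\right\rceil.
$$
If FIFO queues may be connected in a feed-forward network by zero-delay FIFO wires, which are not counted, then exactly $\lceil\log_2K\rceil$ queues are needed to serve all sets of flows with this profile.

So $Q$ parallel queues can divide the tolerance by $Q$, and $h$ cascaded queues by $2^h$, but no more. The cascade is the binary arrangement of delay lines known from optical buffering [17]. The proof is in Appendix A.8.

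### 6.4 Effect of a Larger Shaping Rate

The previous lower bounds use equal source and shaping rates. The next one allows any shaping rate and any reordering, and it does not need asynchrony.

**Theorem 4 (Instability at any shaping rate).** Consider $q$ flows with the same source curve $\gamma_{r,b}$ and maximum packet length $L$, where $b$ is a multiple of $L$. Assume that they share distinct paths $p_1,\dots,p_\kappa$ that admit delays $c_i\in[d_{p_i},D_{p_i}]$ with $c_{i+1}-c_i\ge b/r$. Let $T=c_\kappa-c_1+b/r$ and $\rho>0$. If
$$
q\,(\kappa b-Q\sigma)>Q\rho T,
$$
then there is a trajectory on which every schedule that uses $Q$ queues and makes all flows $\gamma_{\rho,\sigma}$-constrained has a maximum delay that grows at least linearly with time.

For $\sigma=b$ and any fixed $\rho$, fewer than $\kappa$ queues therefore fail once $q$ is large. The proof counts the time that the queues spend spreading out bursts (Appendix A.9).

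**Application to the Toy Example.** Take $c_1=1$ and $c_2=6$, so that $T=6$. With $\sigma=1$, one queue is unstable when $q>6\rho$. Doubling the shaping rate, one of the workarounds examined in [7], fails with 13 flows.

## 7 Numerical Application

Consider flows with $r=24$ Mb/s, $L=1500$ B and $b=3L$, so that $\theta=1$ ms. They share eight paths with a common delay interval of length $J=2$ ms. Equation (1) gives the following numbers of queues.

| Shaping burst $\sigma$ | $\pi=0$ | $\pi=0.5$ ms | $\pi\ge1$ ms |
|---|---|---|---|
| $3L$ (source contract) | 8 | 5 | 3 |
| $4L$ | 4 | 3 | 2 |
| $5L$ | 2 | 2 | 2 |
| $7L$ (no burst removed) | 1 | 1 | 1 |

Each entry suffices for any number of flows. With one queue fewer, no algorithm serves all sets of flows with the same profile.

## 8 Conclusion

For leaky-bucket shaping at the source rates after FIFO paths, the number of queues needed to serve all flows with given profiles and finite deadlines is the length of a longest chain of release windows, minimized over one offset per profile. This gives an exact trade-off between queues, burst and delay. It also shows that redundancy and interleaved shaping can be combined without per-flow queues or aggregate re-sequencing. One queue per path restores the order and the contracts, with no delay penalty when no data unit is lost.

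Two questions remain open. One is the exact count when large bursts must also stay in order. The other is the exact count when the shaping rates exceed the source rates, for which Theorem 4 gives only a lower bound.

## Appendix A: Proofs

We omit the flow index when it is clear.

### A.1 Proof of Lemma 1

The term $m=n$ in (4) gives $v_n\ge a_n$. For $m\le n$, (2) gives
$$
a_m+|l(m,n)-L|^+/r\ \le\ a_m+|l(m,n)-b|^+/r+\theta\ \le\ a_n+\theta.
$$
Each term of (4) is nondecreasing in $n$, so the stamps are nondecreasing.

It remains to show that $v_n\ge v_m+(l(m,n)-L)/r$ for $m<n$. Let $j\le m$ attain the maximum for $v_m$. If $l(j,m)\le L$, then $v_m=a_j\le a_m$, and the term $m$ in (4) gives the claim. Otherwise, with $l_m\le L$ the length of packet $m$,
$$
v_m+\frac{l(m,n)-L}{r}=a_j+\frac{l(j,n)+l_m-2L}{r}\le a_j+\frac{l(j,n)-L}{r}\le v_n.
$$
The constraint still holds when the lost data units are removed. ∎

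### A.2 Proof of Proposition 1

Run the regulator with an unlimited supply of queues. By Lemma 1, $y\in[0,\theta]$ for every packet. Feasibility gives $A_n\le W_n^+$ and $W_n^-\le W_n^+$, and the chosen queue has $G_j\le W_n^+$. Hence $E_n\in[W_n^-,W_n^+]$, and the deadlines are met. Each queue is FIFO by Step 3.

By (3), $E_n\in[v_n+\delta-\tau,\ v_n+\delta]$. The packets of a flow that are released in $[t,t']$ therefore have stamps in an interval of length $t'-t+\tau$. By Lemma 1, their total length is at most $L+r(t'-t+\tau)=\sigma+r(t'-t)$. So the schedule is valid.

Any finite list of packets in arrival order is a pattern, because the paths are FIFO. We show by induction on $j$ that each packet placed in queue $j$ is the last of $j$ packets that, in arrival order, form a chain. This is clear for $j=1$.

Let $n$ be placed in queue $j>1$. At that moment, $G_{j-1}>W_n^+$. By Step 3, $G_{j-1}$ is the largest of the values $A_m$ and $W_m^-$ over the packets $m$ placed so far in queue $j-1$. All these packets have $A_m\le A_n\le W_n^+$, so one of them has $W_m^->W_n^+$. Appending $n$ to the chain that ends at $m$ gives a chain of size $j$. Hence $j\le H(\delta)$. ∎

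### A.3 Proof of Proposition 2

**The list of patterns.** Call a pattern *strict* if its flows are distinct, $A_1<\dots<A_k$, and $a_i<a_j$ whenever $i<j$ and $p_i=p_j$. Every pattern with distinct flows is a limit of strict patterns: add $i\epsilon$ to both $a_i$ and $A_i$.

There are finitely many choices of distinct flows and of their paths. For each choice, the strict patterns form a subset of a Euclidean space. We can therefore choose a countable dense set of strict patterns. Let $\Pi_1,\Pi_2,\dots$ list each of them infinitely often.

**The marked packets.** For each flow, we choose packet lengths $l_1,l_2,\dots$ and define the *nominal times*
$$
u_n=(l_1+\dots+l_n)/r.
$$
We divide time into rounds $[S_j,S_{j+1})$, with $S_1=0$, and construct them in turn.

Let $\Pi_j$ have tuples $(f_i,p_i,\bar a_i,\bar A_i,y_i)$. We choose a time $t_j$ and, for each $i$, a packet $n_i$ of flow $f_i$, of length $L_{f_i}$, such that
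$$
u_{n_i}=t_j+\bar a_i+y_i+\epsilon_i .
$$
We require that $|\epsilon_i|\le1/j$, and that the pattern remains strict when $\epsilon_i$ is added to $\bar a_i$ and $\bar A_i$. This is possible with $t_j$ arbitrarily large, for the following reasons.

- For a fixed-length flow, the nominal times are the positive multiples of $L/r$. Kronecker's theorem [18] states that, if $\omega_1,\dots,\omega_h$ are linearly independent over $\mathbb Q$, then for every $t_0$ the points $(t\omega_1,\dots,t\omega_h)$ with $t\ge t_0$ are dense modulo 1. Applied to the packet rates, it gives arbitrarily large values of $t_j$ for which the errors $\epsilon_i$ of all fixed-length flows are as small as required.

- For a variable-length flow, the lengths have been fixed only up to the packet last chosen in this way. Every large enough amount of data is a sum of lengths in $[L^{\min},L]$ whose last term is $L$. So we can take $\epsilon_i=0$ when $t_j$ is large.

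The packet $n_i$ is called *marked*. It is emitted at $u_{n_i}-y_i=t_j+\bar a_i+\epsilon_i$, takes path $p_i$, and arrives at $t_j+\bar A_i+\epsilon_i$. We choose $t_j$, and then $S_{j+1}$, so that all marked packets of the round are emitted in $(S_j+D,\ S_{j+1}-D)$. Every flow is marked infinitely often, so all lengths are eventually defined.

**The other emissions.** An unmarked packet $n$ is emitted at the smaller of $u_n$ and the emission time of the next marked packet of its flow. In each flow, the emission times are then nondecreasing, and $u_n-\theta\le a_n\le u_n$. This proves Item 1/. For $m\le n$, it also gives
$$
a_n-a_m\ \ge\ u_n-u_m-\theta\ =\ \frac{l(m,n)-l_m-(b-L)}{r}\ \ge\ \frac{l(m,n)-b}{r}.
$$
So the source constraints hold. We break ties in the emission order by flow and then by index.

**The other arrivals.** In round $j$, all packets emitted by flow $f_i$ take path $p_i$. A flow that is not in $\Pi_j$ uses any one of its paths. An unmarked packet $n$ on path $p$ arrives at the maximum of $a_n+d_p$ and the arrival times of the marked packets that precede it on $p$ in emission order. Each of these times is at most $a_n+D_p$, so its delay lies in $[d_p,D_p]$.

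On each path, the marked packets arrive in emission order. Within a round this follows from strictness, and across rounds from the margins of length $D$. An unmarked packet arrives no earlier than any packet before it on the path, by construction. It arrives no later than the next marked packet on the path, because no term of its maximum exceeds that packet's arrival time. Arrival times are thus nondecreasing along each path. Breaking ties in the arrival order by the emission order gives a trajectory.

A marked packet arrives after all earlier packets of its flow and before all later ones. Those emitted in the same round share its FIFO path, and the margins of length $D$ separate it from the others.

**The offsets.** Take a schedule as in Item 2/, and put $e_n=E_n-u_n$. Let $m<n$ be marked packets of the same flow. By the previous paragraph and order preservation, packets $m,\dots,n$ are all released in $[E_m,E_n]$. Since $l_m=L$,
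$$
L+r(u_n-u_m)=l(m,n)\le\sigma+r(E_n-E_m),
$$
that is,
$$
e_n\ge e_m-\tau.\tag{5}
$$
Let $\delta_f$ be the supremum of $e_n$ over the marked packets of $f$. It is finite, because $e_n\le E_n-a_n$ and the delays are bounded.

Fix $\eta>0$. Each flow has a marked packet $m$ with $e_m>\delta_f-\eta$. By (5), in all late enough rounds every marked packet satisfies
$$
\delta_f-\tau_f-\eta\ \le\ E_n-a_n-y\ \le\ \delta_f,\tag{6}
$$
where $y=u_n-a_n$ is the value in its tuple.

The offsets are feasible. Indeed, (6) and $A_n\le E_n\le a_n+\Delta_f$ give
$$
A_n-a_n-y\ \le\ \delta_f\ \le\ \Delta_f+\tau_f-y+\eta.
$$
The listed patterns of size one are dense and recur infinitely often. So $A_n-a_n-y$ can be taken arbitrarily close to $D_f$, and, in other rounds, $y$ arbitrarily close to $\theta_f$. As $\eta$ is arbitrary, $D_f\le\delta_f\le\Delta_f+\tau_f-\theta_f$.

**The absence of long chains.** Suppose that some chain of size $Q+1$ has distinct flows. The chain inequalities are strict and the windows are continuous in the pattern. Hence some listed pattern is also a chain. Choose $\eta>0$ such that its windows satisfy $W_i^--W_{i+1}^+>3\eta$ for all $i\le Q$.

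Take a round $j>1/\eta$ that uses this pattern and in which (6) holds. By (6) and the deadlines,
$$
E_{n_i}\ \ge\ t_j+W_i^--2\eta\ >\ t_j+W_{i+1}^++\eta\ \ge\ E_{n_{i+1}}.
$$
These $Q+1$ packets have strictly increasing arrival times and strictly decreasing release times. No two of them can share a queue, which is a contradiction. ∎

### A.4 Proof of Theorem 1

Item 1/ is Proposition 1, applied with offsets that attain $K(\mathcal T)$.

For Item 2/, we use the trajectory of Proposition 2. Suppose that, for arbitrarily large $q$, some asynchronous set with at least $q$ flows of each profile has a valid order-preserving schedule with $Q$ queues on this trajectory. The deadlines are finite, so the delays are bounded. Proposition 2 gives feasible offsets, one per flow, for which no chain of size $Q+1$ has distinct flows.

The feasible offsets of each profile form a compact interval. By the pigeonhole principle, we can select $Q+1$ flows of each profile whose offsets lie in an interval whose length tends to zero as $q\to\infty$. Along a subsequence, the selected offsets of each profile converge to a common limit. These limits form a feasible vector $\delta$.

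Since $H(\delta)\ge K(\mathcal T)>Q$, there is a chain of size $Q+1$ for $\delta$. Assign to its tuples distinct selected flows of the corresponding profiles. The chain inequalities are strict, so for large $q$ in the subsequence they also hold with the offsets of these flows. This contradiction proves that $q_0$ exists.

Finally, assume that $L_f^{\min}/r_f>\Delta_f+\theta_f$ for all flows. By Item 1/ of Proposition 2, consecutive packets of a flow satisfy $E_n\le a_n+\Delta_f<a_{n+1}\le E_{n+1}$ in every valid schedule. So every valid schedule is order-preserving. ∎

### A.5 Proof of Proposition 3

For a packet $n$ on path $p$, let $n^-$ be the previous packet on $p$. Define, by induction on the emission order,
$$
\hat a_n=\max\Big\{A_n-D_p,\ \ \hat a_{n^-},\ \ \max_m\big(\hat a_m+|l(m,n)-b|^+/r\big)\Big\}.
$$
Here $m$ ranges over the earlier packets of the same flow, $l(m,n)$ omits lost data units, and absent terms are ignored.

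By induction and (2), $\hat a_n\le a_n$. Hence $A_n-\hat a_n\in[d_p,D_p]$. By construction, the times $\hat a_n$ are nondecreasing along each path and each flow, and they satisfy (2). These are the only properties of the emission times that Appendices A.1 and A.2 use.

Compute the stamps from the times $\hat a_n$. The values for packet $n$ depend only on $n$ and on packets that precede it in emission order. All of these arrive by $a_n+D\le A_n+J$. The dependencies are identified from the paths and the sequence numbers, so the values are known when $n$ leaves the delay line.

Now run the first-fit regulator with all times shifted by $J$. It uses at most $K(\mathcal T)$ queues, meets the shaping curves, and releases $n$ by $\hat a_n+J+\Delta_f\le a_n+J+\Delta_f$. ∎

### A.6 Proof of Theorem 2

**Item 1/.** The offset $D$ is feasible because $\pi+\mu\ge0$. For a tuple, put
$$
z=\min(y,\pi)\in[0,s],\qquad x=A-a+s-z\in[d_p,\ D_p+s].
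$$
Then $W^+=a+D+z=A+D+s-x$. Since $y-z=|y-\pi|^+\le\theta-s=\tau-w$, we also have $W^-\le W^+-w$. In a chain, therefore,
$$
x_{i+1}-x_i>w+A_{i+1}-A_i\ge w.
$$
For $i<j$, the inequality $y_i\le\tau$ gives $a_i+D\ge W_i^->W_j^+\ge a_j+D$. Thus $a_i>a_j$, which forces $p_i\ne p_j$. It follows that $H(D)\le\nu$. Proposition 1 applies, and the delays are at most $W^+-a\le D+s$.

**Item 2/.** Take $k\le\nu$ flows with any feasible offsets, numbered so that $\delta_1\ge\dots\ge\delta_k\ge D$. Take distinct paths $p_1,\dots,p_k$ and numbers $x_1,\dots,x_k$ as in the definition of $\nu$. Put
$$
A_i=0,\qquad a_i=-\min(x_i,D_{p_i}),\qquad z_i=s-x_i-a_i\in[0,s].
$$
Let $y_i=z_i+\theta-s$ for $i<k$, and $y_k=z_k$. This is a pattern, and
$$
W_i^-=\delta_i+s-x_i-w\qquad\text{for } i<k.
$$

We claim that $W_i^+\le a_i+z_i+\delta_i=\delta_i+s-x_i$ for all $i$. If $i=k$ or $s=\theta$, then $y_i=z_i$ and the claim follows from (3).

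Otherwise, $i<k$ and $s=\pi<\theta$, and we show that $z_i=\pi$. This is immediate if $\pi=0$. If not, all paths have the same interval, and $x_i<x_k-w\le D+s-w\le D$ gives $a_i=-x_i$ and $z_i=s$. In both cases, $W_i^+\le a_i+D+\pi\le a_i+\delta_i+z_i$, which proves the claim.

Consequently,
$$
W_i^--W_{i+1}^+\ \ge\ (\delta_i-\delta_{i+1})+(x_{i+1}-x_i-w)\ >\ 0.
$$
So every choice of feasible offsets has a chain of $k$ distinct flows, and Proposition 2 gives the lower bound. Taking $k=\nu$ and equal offsets shows that $H(\delta)\ge\nu$ for every feasible $\delta$. With Item 1/, this gives $K=\nu$.

**Item 3/.** For $2\le k\le N$, the required numbers exist in $[d,D+s]$ if and only if $(k-1)w<J+s$, that is, $(k-2)w<J-\mu$. The largest admissible $k$, or $k=1$ if there is none, is the stated value. ∎

### A.7 Proof of Theorem 3

**Item 1/.** For a packet $n$ on path $p$, let $R_n\ge A_n$ be the first time at which condition (a) holds. Every earlier data unit of its flow that is not lost arrives by $a_n+D\le A_n+D-d_p$. So all of them have arrived by $R_n$.

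If no data unit is lost, then $R_n\le a_n+D$. In general, $R_n\le A_n+D-d_p\le a_n+D+(D_p-d_p)$. In either case $R_n\le a_n+C$, where $C$ is the claimed delay bound.

Conditions (a) and (b) make each flow leave in emission order. With $n^-$, $m$ and $l(m,n)$ as in Appendix A.5, the release times satisfy
$$
E_n=\max\Big\{R_n,\ \ E_{n^-},\ \ \max_m\big(E_m+|l(m,n)-\sigma|^+/r\big)\Big\}.
$$
The packets $n^-$ and $m$ precede $n$ in emission order, and each packet has finitely many predecessors. We prove $E_n\le a_n+C$ by induction on this order. The first term is at most $a_n+C$. The second is at most $a_{n^-}+C\le a_n+C$. Since $\sigma\ge b$, (2) bounds each remaining term by
$$
a_m+C+|l(m,n)-b|^+/r\ \le\ a_n+C.
$$
In particular, every packet is released. The schedule is valid by condition (c).

**Item 2/.** König's theorem states that, in a bipartite graph, a minimum vertex cover has the size of a maximum matching. Take a cover made of $M$ flows and paths.

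Give each flow in the cover its own PFR. By [1, Thm. 3], a PFR after a PEF gives a total delay of at most $2D-d$ when its leaky-bucket shaping curve is an arrival curve at the source, as is the case here.

Every other flow has all its paths in the cover. Serve these flows with the per-path regulator on those paths. By Item 1/, their delays are at most $D+\max_p(D_p-d_p)\le2D-d$. Both devices are order-preserving, and together they use $M$ queues.

**Item 3/.** Take any feasible offsets and a matching $(f_i,p_i)$, $1\le i\le M$. Since $d_p<D_p$, we can choose $c_i\in[d_{p_i},D_{p_i}]$ so that the numbers $\delta_{f_i}-c_i$ are distinct. Index the pairs so that these numbers decrease.

Put $A_i=0$, $a_i=-c_i$ and $y_i=0$. As $\theta=\tau=0$, the $i$-th window is the single point $\delta_{f_i}-c_i$. This is a chain of $M$ distinct flows, and Proposition 2 gives the result. ∎

### A.8 Proof of Corollary 1

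Let $k=\lceil\theta/\tau\rceil$, so that $(k-1)\tau<\theta$. For small $\epsilon>0$, the values $a_i=A_i=0$ and $y_i=\theta-(i-1)(\tau+\epsilon)$ define a pattern of size $k$. For every feasible $\delta$,
$$
W_i^-=y_i+\delta-\tau>y_{i+1}+\delta\ge W_{i+1}^+.
$$
Hence $K\ge k$.

Conversely, hold a packet with $y=v_n-a_n$ for the duration $j\tau$, where $j=\max(0,\lceil y/\tau\rceil-1)\in\{0,\dots,k-1\}$. Then $E_n\in[v_n-\tau,v_n]$ and the delay is at most $\theta$. The schedule is valid by the argument of Appendix A.2. It uses $k$ queues, one for each constant delay, so Theorem 1 gives $K\le k$.

The same holding times are obtained from $\lceil\log_2k\rceil$ delay lines in series, of durations $\tau,2\tau,4\tau,\dots$. A packet enters or bypasses each line according to the binary digits of $j$.

Finally, consider a feed-forward network of $h$ FIFO queues. Packets that visit the same set of queues visit them in the same order, so they leave in their arrival order. Every schedule of the network therefore uses $2^h$ queues in the sense of Section 4.2. Theorem 1 requires $2^h\ge K$. ∎

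### A.9 Proof of Theorem 4

Give path $p_i$ the constant delay $c_i$. Number the flows $f=0,\dots,q-1$, and let $t_{f,j}=c_\kappa+(j+f/q)T$ for integers $j\ge0$. For each $i$, flow $f$ emits a burst of size $b$ at time $t_{f,j}-c_i$, and only path $p_i$ delivers it.

Successive bursts of a flow are at least $b/r$ apart, by the assumption on the $c_i$ and the definition of $T$. So the source constraints hold. At time $t_{f,j}$, the regulator receives an amount $\kappa b$ of flow $f$ and nothing else.

Suppose that queue $h$ receives an amount $X_h$ of this batch. Its first and last releases of these packets are at least $|X_h-\sigma|^+/\rho$ apart. Summed over the $Q$ queues, these durations are at least $(\kappa b-Q\sigma)/\rho$. Distinct batches arrive at distinct times, so in each queue their release intervals have disjoint interiors.

Let $Z_n$ be the largest delay in the $nq$ batches with $j<n$. These batches are all released in $[0,\ c_\kappa+nT+Z_n]$. Therefore
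$$
nq\,\frac{\kappa b-Q\sigma}{\rho}\ \le\ Q\,(c_\kappa+nT+Z_n),
$$
which gives
$$
Z_n\ \ge\ n\left(\frac{q(\kappa b-Q\sigma)}{Q\rho}-T\right)-c_\kappa.
$$
The coefficient of $n$ is positive by assumption. ∎
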